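\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\Gs}{\Gamma^{\mathrm{same}}_{n,k}}
\newcommand{\Gj}{\Gamma^{\mathrm{joint}}_{n,k}}
\newcommand{\Bin}{\mathrm{Bin}}
\renewcommand{\epsilon}{\varepsilon}

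\title{Optimal Monoculture Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well $k$ accurate hypotheses trained on one sample can avoid all failing on the same individual. \citet{CKR26} proved that $k$ reruns of a $\rho$-pointwise replicable learner with single-run error $q_x<1/2$ all fail at $x$ with probability at most $(2q_x+\tau)^k$, except on a $\rho/\tau$ fraction of samples. We first prove the optimal form of this theorem: the bound is $(q_x+\tau)^k$, except on a $\rho/(2\tau)$ fraction of samples. We also find the exact worst case of the unconditional error, which does not tend to zero with $k$. We then obtain exponential decay on \emph{every} sample and at \emph{every} individual, without replicability and with only a constant-factor increase over the PAC sample size. For each class of star number $\st$, the minimax error of independent reruns on $n$ examples, at an individual of mass $p$, is
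\[
(1-p)^n\exp\bigl(-\Theta\bigl(k\min\{1,\ \delta+\epsilon+\epsilon n/\st\}\bigr)\bigr).
\]
We prove matching bounds for jointly chosen hypotheses as well. When $\st=\infty$, the earlier $\Omega(\log(1/\gamma))$ lower bound on the sample multiplier for error $\gamma$ becomes an impossibility result.
\end{abstract}

\section{Introduction}
A qualified applicant who approaches $k$ lenders needs only one of them to judge her correctly. If the lenders' models were fitted to the same records, however, whatever misled the first model is likely to mislead the others. Each model can be accurate on the population while this applicant is turned away everywhere. This is one of the harms of \emph{algorithmic monoculture} \citep{KR21}.

\citet{CKR26} made it a question about PAC learning. A learner receives one sample and returns $k$ hypotheses, each of which must be accurate. Its \emph{individual monoculture error} at $x$ is the probability that all of them misclassify $x$. Their main theorem concerns the simplest procedure, which reruns one randomized learner $k$ times on the shared sample. Suppose that the learner is $\rho$-pointwise replicable and that one run errs at $x$ with probability $q_x<1/2$. Then, with probability at least $1-\rho/\tau$ over the sample $S$,
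\begin{equation}\label{eq:old}
\Pr[\text{all $k$ runs err at }x\mid S]\le(2q_x+\tau)^k .
\end{equation}
They also exhibit a class on which error $\gamma$ requires $\Omega(\log(1/\gamma))$ times the PAC sample size.

The guarantee \eqref{eq:old} has three gaps. Its base is more than twice the value $q_x$ that independent datasets would give. It is silent on a set of samples whose probability does not shrink with $k$. Finally, it excludes the individuals with $q_x\ge1/2$, who have the most to gain from a second chance. We close all three gaps and show that the resulting bounds are optimal.

\subsection*{Contributions.}
Let $\st$ be the star number of the class (Definition~\ref{def:star}). For sample size $n$, accuracy $\epsilon$ and confidence $\delta$, put
\begin{equation}\label{eq:lambda}
\lambda=\delta+\epsilon+\epsilon n/\st,\qquad\text{where }n/\infty=0 .
\end{equation}

\textbf{1. A lower bound for every class.} In Section~\ref{sec:lower} we show that every learner has worst-case error at least $(1-p)^n(1-8k\lambda)$ at individuals of mass $p$. For independent reruns the bound is $(1-p)^n\max\{1/2,1-8\lambda\}^k$. If $\st=\infty$, then in the parameter range of the earlier lower bound no sample size achieves a small error.

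\textbf{2. The optimal replicability theorem.} In Section~\ref{sec:rep} we replace the base in \eqref{eq:old} by $q_x+\tau/2$ at the same confidence, which improves the bound by a factor of $2^k$. We also drop the condition on $q_x$. For $q_x\le1/2$ we compute the largest possible unconditional error for every $k$, $q_x$ and $\rho$. Both results are tight, constants included, even for proper and fully replicable learners (Theorem~\ref{thm:rep}).

\textbf{3. Exponential decay for every sample and every individual.} In Section~\ref{sec:flip} we modify an arbitrary PAC learner so that its reruns match the lower bound, up to the constant in front of $\lambda$ (Theorem~\ref{thm:main}). A coordinated version matches the lower bound for general learners. For $\st=\infty$ we obtain the exact limits as $n\to\infty$.

\textbf{4. The cost of simulating independent datasets.} The question that motivates \citet{CKR26} is whether one dataset can do the work of $k$ independent ones. Take a consistent learner that uses $n_0$ examples for a realizable class of VC dimension $d$, and let $k(\epsilon+\delta)$ be below a small constant. Matching its independent-data error $q_x^k$ at every individual takes
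\[
\Theta\Bigl(\min\Bigl\{kn_0,\ \frac{d+\log(1/\delta)+\st/k}{\epsilon}\Bigr\}\Bigr)
\]
examples, and exactly $kn_0$ when $\st=\infty$ (Corollary~\ref{cor:sample}).

Proofs that are not given in the body appear in Appendix~\ref{app:proofs}.

\subsection{Related Work}
\citet{KR21} analyzed the welfare cost of a shared algorithm, and \citet{Bom22} measured how shared components homogenize outcomes. Randomization has been advocated as a remedy by \citet{CH22} and \citet{JCW24}. Our results say how much protection it can give under a PAC constraint. The model, the same-sample meta-algorithm, the partitioning baseline and the link to replicability are all due to \citet{CKR26}, whose bounds are the best previous ones that we know of.

Replicability was defined by \citet{ILPS22}, and its pointwise version by \citet{HIY25}. The latter show that pointwise replicability costs $\widetilde\Omega(d/(\rho^2\epsilon))$ examples in the realizable setting. \citet{Zha26} shows that the agnostic cost on countable domains is $\Theta((d/\rho^2+\log(1/\delta))/\epsilon^2)$. These works determine the price of the hypothesis of \eqref{eq:old}, but do not strengthen its conclusion.

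The star number was introduced by \citet{HY15}. It governs the abstention rate of classifiers that may abstain but may never err \citep{RS88,EW10,Han16b}, and \citet{Jia26} determines the rates when errors carry a finite penalty. The zero-error case of our problem is close to that model: given $k$ hypotheses that never all fail, one can abstain wherever they disagree. From this literature we take the disagreement region and the bound on its mass. Its risks are averages over the test point, whereas we bound the failure probability at each individual, including when the disagreement region is too large for $k$ accurate hypotheses to cover.

\section{Model}\label{sec:model}
The domain $\cX$ is a standard Borel space, which we identify with a Borel subset of $[0,1]$. We make the customary assumption that the sets and events below are measurable. Let $\cH\subseteq\{0,1\}^\cX$ have finite VC dimension $d$. An \emph{instance} consists of a distribution $\cD$ on $\cX$ and a target $f^*\in\cF$. In the \emph{realizable} setting $\cF=\cH$. In the \emph{agnostic} setting $\cF$ contains all measurable binary functions. In both settings, a sample $S$ consists of $n$ independent draws from $\cD$ labeled by $f^*$, without noise. The loss of $h$ is $\cL(h)=\cD(\{h\ne f^*\})$, and the \emph{mass} of an individual $x$ is $\cD(\{x\})$. We write $u_+=\max\{u,0\}$.

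\begin{definition}[Learners and monoculture error, \citealp{CKR26}]
A randomized algorithm that maps $S$ to hypotheses $\mathbf h=(h_1,\dots,h_k)$, not necessarily in $\cH$, is an \emph{$(\epsilon,\delta)$-learner} if for every instance and every $i$,
\[
\Pr\bigl[\cL(h_i)>\inf\nolimits_{h\in\cH}\cL(h)+\epsilon\bigr]\le\delta .
\]
Let $e_k(\mathbf h,x)$ be the event that $h_i(x)\ne f^*(x)$ for all $i$. The \emph{individual monoculture error} at $x$ is $\gamma_x=\Pr[e_k(\mathbf h,x)]$. Probabilities are over both the sample and the algorithm's coins.
\end{definition}

Let $n_\cH(\epsilon,\delta)$ be the least sample size of an $(\epsilon,\delta)$-learner. In the realizable setting, for $|\cH|\ge3$, $\epsilon\le1/8$ and $\delta\le1/100$, it is $\Theta((d+\log(1/\delta))/\epsilon)$ \citep{EHKV89,Han16a}.

\paragraph{Same-sample meta-algorithm.} Let $\cA(S;r)$ be a learner that returns one hypothesis using the seed $r$. Its \emph{same-sample meta-algorithm} runs it on $S$ with $k$ independent seeds. Define
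\[
P_x(S)=\Pr_r[\cA(S;r)(x)\ne f^*(x)],\qquad q_x=\E_S[P_x(S)].
\]
We call $q_x$ the \emph{single-run error}. The meta-algorithm satisfies
\begin{equation}\label{eq:power}
\Pr[e_k(\mathbf h,x)\mid S]=P_x(S)^k,\qquad \gamma_x=\E_S[P_x(S)^k].
\end{equation}
The \emph{partitioning baseline} instead runs $\cA$ on $k$ independent samples, and has error $q_x^k$.

\paragraph{Goal.} Fix $\epsilon$ and $\delta$. For $p\in[0,1)$, we want to determine the minimax error
\[
\inf_{\text{learner}}\ \sup_{(\cD,f^*,x):\ \cD(\{x\})=p}\gamma_x .
\]
We denote it by $\Gs(p)$ when the infimum is over same-sample meta-algorithms of $(\epsilon,\delta)$-learners on $n$ examples. We denote it by $\Gj(p)$ when the infimum is over all $(\epsilon,\delta)$-learners that return $k$ hypotheses from $n$ examples. The first models firms that share data and code but do not communicate. The second allows them to coordinate. Both depend on the following parameter.

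\begin{definition}[Star number, \citealp{HY15}]\label{def:star}
A \emph{star of size $M$} consists of distinct points $x_1,\dots,x_M$ and functions $f_0,\dots,f_M\in\cF$ such that, for $i,j\in[M]$, we have $f_j(x_i)\ne f_0(x_i)$ exactly when $i=j$. Its \emph{center} is $f_0$. The \emph{star number} $\st$ is the supremum of the sizes of stars.
\end{definition}

In the realizable setting, thresholds on the line have $\st=2$, while intervals and singletons on the line have $\st=\infty$. In the agnostic setting $\st=|\cX|$, and any function can serve as the center. So in both settings we may take the center in $\cH$. In Sections~\ref{sec:lower} and~\ref{sec:flip} we assume $|\cH|\ge3$. This implies $\st\ge2$, since three distinct functions give three distinct patterns on some pair of points.

The \emph{disagreement region} $\Delta(S)$ is the set of points at which two members of $\cF$ consistent with $S$ disagree. It contains no sample point, it shrinks as examples are added, and outside it the sample determines $f^*$.

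\begin{fact}[{\citealp[Theorem~10]{Han16b}}]\label{fact:dis}
If $\st<\infty$, then for every instance and every $\beta\in(0,1)$, a sample $S$ of size $n$ satisfies $\cD(\Delta(S))\le(21\st+16\ln(3/\beta))/n$ with probability at least $1-\beta$.
\end{fact}

\section{Lower Bound for Every Class}\label{sec:lower}
We start with the limits that accuracy imposes.
\begin{center}
\textbf{How small can the individual monoculture error be with $n$ examples\\ and $k$ accurate hypotheses?}
\end{center}

\begin{theorem}\label{thm:lower}
Let $n,k\ge1$, $\epsilon,\delta\in(0,1)$ and $p\in[0,1)$. With $\lambda$ as in \eqref{eq:lambda},
\[
\Gs(p)\ge(1-p)^n\max\{\tfrac12,1-8\lambda\}^k,\qquad
\Gj(p)\ge(1-p)^n(1-8k\lambda)_+ .
\]
If $\st=\infty$, then also
\[
\Gs(p)\ge(1-p)^n(1-\epsilon)^k(1-\delta)^k,\qquad
\Gj(p)\ge(1-p)^n(1-k\epsilon)_+(1-k\delta)_+ .
\]
\end{theorem}

The lower bound of \citet{CKR26} assumes $k<1/(2\epsilon)$ and $\delta\le\gamma/(4k)$. In that range $(1-k\epsilon)(1-k\delta)>\gamma$ whenever $\gamma\le4/9$. Thus, for every class with $\st=\infty$, \emph{no} sample multiplier guarantees error $\gamma$ on all instances, even if only individuals of positive mass are counted.

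The proof extends their hidden-singleton argument to stars, using the unbalanced distribution of \citet{EHKV89}. We spread mass about $\min\{1,\st/n\}$ over the points of a star, so that each is probably absent from the sample, and put the remaining mass on one further point of the star. When the target is the center, accuracy forces the learner to follow the center at most of the light points. We choose a point where it rarely deviates and change the target there. The learner notices the change only if it samples that point.

\section{Optimal Monoculture Robustness via Replicability}\label{sec:rep}
We now determine exactly what replicability implies for the same-sample meta-algorithm.

\begin{definition}[Replicability, \citealp{ILPS22,HIY25}]
Let $S,S'$ be independent samples from a common distribution on labeled examples, and let $r$ be a common seed. A learner is \emph{$\rho$-replicable} if $\Pr[\cA(S;r)\ne\cA(S';r)]\le\rho$ for every such distribution. It is \emph{$\rho$-pointwise replicable} if $\Pr[\cA(S;r)(x)\ne\cA(S';r)(x)]\le\rho$ for every such distribution and every $x$.
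\end{definition}

\subsection{The Mean Difference Argument}
The proof of \eqref{eq:old} rounds the behavior of each seed to its majority label, and the rounding loses a factor of two. We work with the law of $P_x(S)$ itself. The \emph{Gini mean difference} of a random variable $P$ is $G(P)=\E|P-P'|$, where $P'$ is an independent copy. The argument has two steps.
\begin{enumerate}
\item \textbf{Identifying the possible laws.} Replicability forces $G(P_x(S))\le\rho$. Up to approximation it forces nothing else (Lemma~\ref{lem:laws}).
\item \textbf{Solving the extremal problem.} Among laws with a given mean and a bounded mean difference, two-point laws have the largest tails and the largest moments (Lemmas~\ref{lem:tail} and~\ref{lem:moment}).
\end{enumerate}

Part (a) of the first lemma is a pointwise form of the observation that replicability implies indistinguishability in total variation \citep{KKMV23}. In part (b), the learner must be accurate and replicable on all distributions, including those other than the hard one.

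\begin{lemma}\label{lem:laws}
(a) If $\cA$ is $\rho$-pointwise replicable, then $G(P_x(S))\le\rho$ for every instance and every $x$.

(b) Let $P$ take finitely many values in $[0,1]$, with rational probabilities, and let $G(P)<\rho$. There is a class of VC dimension one such that, for all $\epsilon,\delta\in(0,1)$ and all large $n$, some proper $\rho$-replicable $(\epsilon,\delta)$-learner has $P_x(S)$ distributed as $P$ for some realizable instance and some $x$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $P\in[0,1]$ have mean $q$ and $G(P)\le\rho$. For every $\tau>0$,
\[
\Pr[P\ge q+\tau]\le\min\Bigl\{\frac{\rho}{2\tau},\frac{q}{q+\tau}\Bigr\}.
\]
\end{lemma}

The extremal law in Lemma~\ref{lem:tail} changes with $\tau$, so integrating that bound does not give sharp moments. For these we prove a sharp bound on the variance in terms of the mean difference. We then apply the quadratic majorant method of \citet{Ben62}.

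\begin{lemma}\label{lem:moment}
Let $P\in[0,1]$ have mean $q\le1/2$ and $G(P)\le\rho$. Put
\begin{equation}\label{eq:ab}
a=\min\Bigl\{q,\frac{\rho}{2(1-q)}\Bigr\},\qquad b=\frac{q-a}{1-a}.
\end{equation}
Then $\E[\psi(P)]\le a\psi(1)+(1-a)\psi(b)$ for every polynomial $\psi$ with nonnegative coefficients.
\end{lemma}

Together, the three lemmas give the optimal version of \eqref{eq:old}.

\begin{theorem}\label{thm:rep}
Let $\cA$ be $\rho$-pointwise replicable. For every instance, every $x$ and every $k\ge1$, its same-sample meta-algorithm satisfies the following.
\begin{enumerate}
\item[(a)] For every $\tau>0$, with probability at least $1-\min\{\rho/(2\tau),\,q_x/(q_x+\tau)\}$ over $S$,
\[
\Pr[e_k(\mathbf h,x)\mid S]<(q_x+\tau)^k .
\]
\item[(b)] If $q_x\le1/2$, and $a,b$ are given by \eqref{eq:ab} with $q=q_x$, then
\[
\gamma_x\le a+(1-a)b^k\le q_x^k+\rho .
\]
\end{enumerate}
The probability in (a) is best possible for all $\rho,q_x,\tau>0$ with $q_x+\tau\le1$. The bound $a+(1-a)b^k$ is best possible for all $k$, all $\rho>0$ and all $q_x\in(0,1/2]$. Both statements hold already for proper $\rho$-replicable $(\epsilon,\delta)$-learners, for any $\epsilon,\delta\in(0,1)$.
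\end{theorem}

\begin{proof}
By Lemma~\ref{lem:laws}(a), we may apply Lemmas~\ref{lem:tail} and~\ref{lem:moment} to $P_x(S)$, with $\psi(t)=t^k$. Equation \eqref{eq:power} then gives (a) and (b). The last inequality in (b) uses $a\le\rho$ and $b\le q_x$.

For tightness, fix $q,\tau>0$ with $q+\tau\le1$, and a rational $\beta$ with $0<\beta<\min\{\rho/(2\tau),q/(q+\tau)\}$. Let $P=q+\tau$ with probability $\beta$, and $P=q-\tau\beta/(1-\beta)$ otherwise. Then $P\in[0,1]$, $\E P=q$ and $G(P)=2\beta\tau<\rho$. Lemma~\ref{lem:laws}(b) supplies a learner with this law. Letting $\beta$ increase to its upper limit shows that (a) is tight. For $\tau=1-q$ that limit is $a$, and $\E[P^k]\to a+(1-a)b^k$.
\end{proof}

\begin{remark}\label{rem:floor}
As $k\to\infty$, the worst case in (b) tends to $a\ge\min\{q_x,\rho/2\}$. So the exceptional samples in \eqref{eq:old} cannot be removed by a better analysis. To certify $\gamma_x\le\gamma<q_x$ from $\rho$ and $q_x$ alone, one needs $\rho\le2\gamma$. By \citet{HIY25}, this takes $\widetilde\Omega(d/(\gamma^2\epsilon))$ examples.
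\end{remark}

\section{Optimal Monoculture Robustness without Replicability}\label{sec:flip}
In view of Remark~\ref{rem:floor}, unconditional decay requires changing the learner. We spend part of its error budget on giving both labels a chance wherever the sample leaves the label open.

\subsection{The Cell Flipping Argument}
We would like to flip the prediction at each point of $\Delta(S)$ with probability $\theta$. This costs $\theta\,\cD(\Delta(S))$ in expectation, but a PAC guarantee needs a bound with high probability. \citet{HIY25} meet a similar difficulty on countable domains, where they round independently at each point and treat heavy atoms separately. We instead let the sample cut the domain into cells, which are the statistically equivalent blocks of \citet{Tuk47}, and toss one coin per cell. This uses finitely many coins on any domain and loses no logarithmic factor.

Let $n\ge2$. Let $S_1$ consist of the first $\lfloor n/2\rfloor$ examples and $S_2$ of the other $m=\lceil n/2\rceil$. Define the injection
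\[
\iota(x)=x+2\cdot\1[x\notin\Delta(S_1)],
\]
which orders the domain with $\Delta(S_1)$ first. Let $y_1\le\dots\le y_m$ be the values of $\iota$ on $S_2$, and put $y_0=-\infty$ and $y_{m+1}=\infty$. The \emph{cells} are
\[
C_j=\{x\in\Delta(S):y_j<\iota(x)<y_{j+1}\},\qquad j=0,\dots,m .
\]
They partition $\Delta(S)$, because $\Delta(S)$ contains no sample point.

\begin{definition}[Flipping learners]\label{def:flip}
Fix a base learner $\cB$ and parameters $\theta,\kappa\in[0,1]$, and compute $g=\cB(S)$. Outside $\Delta(S)$, each returned hypothesis takes the label that $S$ determines. Inside $\Delta(S)$, it equals $1-g$ on the cells that it \emph{flips} and $g$ on the other cells. The flips use fresh coins, as follows.
\begin{itemize}
\item The \emph{single} flipping learner returns one hypothesis. With probability $\kappa$ it flips all cells. Otherwise it flips each cell independently with probability $\theta$.
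\item The \emph{joint} flipping learner returns $k\ge2$ hypotheses, and requires $\theta,\kappa\le1/k$. It draws independent indices $I,O_0,\dots,O_m\in\{0,\dots,k\}$ with $\Pr[I=i]=\kappa$ and $\Pr[O_j=i]=\theta$ for each $i\in[k]$. If $I\ne0$, then $h_I$ flips all cells and the other hypotheses flip none. If $I=0$, then $h_i$ flips the cells $C_j$ with $O_j=i$.
\end{itemize}
\end{definition}

The parameter $\theta$ spends the accuracy budget, and $\kappa$ spends the confidence budget. The next lemma bounds the mass that is flipped.

\begin{lemma}\label{lem:cells}
Let $\xi_0,\dots,\xi_m$ be independent Bernoulli$(\theta)$ variables, independent of $S$, and let $Z=\sum_j\xi_j\cD(C_j)$. Let $K$ be the number of examples of $S_2$ that lie in $\Delta(S_1)$. For every integer $1\le J\le m+1$, every $\eta>0$ and every $\beta\in(0,1)$,
\[
\Pr\Bigl[K<J\ \text{ and }\ Z>\frac{1+\eta}{m}\Bigl(\theta J+\frac{\ln(1/\beta)}{\eta}\Bigr)\Bigr]\le\beta .
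\]
\end{lemma}

By Fact~\ref{fact:dis}, we may take $J$ of order $\min\{n,\st+\log(1/\delta)\}$. The learner can therefore afford $\theta$ of order $\epsilon+\epsilon n/\st$. Throughout, $c=1/2002$; we have not optimized this constant.

\begin{lemma}\label{lem:accuracy}
Let $\epsilon,\delta\in(0,1)$. The following statements hold for the single flipping learner, and for the joint one whenever its parameters are at most $1/k$.
\begin{enumerate}
\item[(a)] Let $n\ge504\ln(36/\delta)/\epsilon$, let $\cB$ be an $(\epsilon/2,\delta/4)$-learner on $n$ examples, and let $0\le\varphi\le\min\{1/2,c\lambda\}$. Then at least one of the choices $(\theta,\kappa)=(\varphi,0)$ and $(\theta,\kappa)=(0,\varphi)$ gives an $(\epsilon,\delta)$-learner.
\item[(b)] Let $\theta<\epsilon$ and $\kappa<\delta$. For all large $n$, some choice of $\cB$ gives an $(\epsilon,\delta)$-learner.
\end{enumerate}
\end{lemma}

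We can now match Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1/4]$ and $n\ge\max\{n_\cH(\epsilon/2,\delta/4),\,504\ln(36/\delta)/\epsilon\}$. The following statements hold for every $p\in[0,1)$, in both the realizable and the agnostic setting.
\begin{enumerate}
\item[(a)] There is one $(\epsilon,\delta)$-learner whose same-sample meta-algorithm satisfies
\[
\Pr[e_k(\mathbf h,x)\mid S]\le\1[x\notin S]\cdot\max\{\tfrac12,1-c\lambda\}^k
\]
for every instance, every sample $S$, every $x$ and every $k$. Consequently,
\[
\max\{\tfrac12,1-8\lambda\}^k\le\frac{\Gs(p)}{(1-p)^n}\le\max\{\tfrac12,1-c\lambda\}^k .
\]
\item[(b)] For every $k\ge2$,
\[
(1-8k\lambda)_+\le\frac{\Gj(p)}{(1-p)^n}\le(1-ck\lambda)_+ .
\]
\item[(c)] If $\st=\infty$, then for every $k\ge2$,
\[
\lim_{n\to\infty}\frac{\Gs(p)}{(1-p)^n}=(1-\epsilon)^k(1-\delta)^k,\qquad
\lim_{n\to\infty}\frac{\Gj(p)}{(1-p)^n}=(1-k\epsilon)_+(1-k\delta)_+ .
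\]
\end{enumerate}
\end{theorem}

\begin{proof}
All the lower bounds are in Theorem~\ref{thm:lower}. For the upper bounds, note that flipping learners never err outside $\Delta(S)$. Moreover, $x\in\Delta(S)$ implies $x\notin S$, an event of probability $(1-p)^n$.

The single learner flips each $x\in\Delta(S)$ with probability $\varphi=1-(1-\theta)(1-\kappa)$, independently of $g$ given $S$. Let $P^\cB_x(S)$ be the conditional error of the base learner. If $\varphi\le1/2$, then
\begin{equation}\label{eq:single}
P_x(S)=\1[x\in\Delta(S)]\bigl(\varphi+(1-2\varphi)P^\cB_x(S)\bigr)\le\1[x\notin S]\,(1-\varphi).
\end{equation}
For the joint learner, let $x\in C_j$. Unless $I=O_j=0$, exactly one hypothesis flips $x$. Since $k\ge2$, both labels are then predicted at $x$. Hence
\begin{equation}\label{eq:joint}
\Pr[e_k(\mathbf h,x)\mid S]\le\1[x\notin S]\,(1-k\theta)(1-k\kappa).
\end{equation}

For (a), use Lemma~\ref{lem:accuracy}(a) with $\varphi=\min\{1/2,c\lambda\}$, and then \eqref{eq:power} and \eqref{eq:single}. For (b), use it with $\varphi=\min\{1/k,c\lambda\}$, and then \eqref{eq:joint}. For (c), use Lemma~\ref{lem:accuracy}(b), and take the upper limit as $n\to\infty$ with $\theta$ and $\kappa$ fixed. In \eqref{eq:single}, where $\varphi\le\epsilon+\delta\le1/2$, then let $\theta\uparrow\epsilon$ and $\kappa\uparrow\delta$. In \eqref{eq:joint}, let $\theta\uparrow\min\{\epsilon,1/k\}$ and $\kappa\uparrow\min\{\delta,1/k\}$.
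\end{proof}

Once $n\ge\st/(2c\epsilon)$ as well, the two bounds in (a) coincide, and $\Gs(p)=(1-p)^n2^{-k}$ exactly. Once $n\ge\st/(ck\epsilon)$, the joint learner surely gives every individual at least one correct prediction. For thresholds, both happen within a constant factor of the PAC sample size.

Theorem~\ref{thm:main} protects the worst individual. If the base learner is replicable, flipping also preserves the faster decay at individuals with small $q_x$, while removing the floor of Remark~\ref{rem:floor}.

\begin{corollary}\label{cor:both}
In the setting of Lemma~\ref{lem:accuracy}(a), suppose that $\cB$ is $\rho$-pointwise replicable and has single-run error $q_x\le1/2$. Then the same-sample meta-algorithm of the single flipping learner has
\[
\gamma_x\le(q_x+\varphi)^k+\rho\,(1-\varphi)^k .
\]
\end{corollary}

Finally, we express the bounds as sample complexities. A learner is \emph{consistent} if its output always agrees with its sample, as a realizable ERM does.

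\begin{corollary}\label{cor:sample}
Consider the realizable setting, with $\epsilon\le1/8$, $\delta\le1/100$ and $k\ge2$. Each item gives, up to universal constants, the least sample size at which an $(\epsilon,\delta)$-learner can meet the stated requirement for every instance and every $x$. An infinite value means that no sample size suffices.
\begin{enumerate}
\item[(a)] For $2^{-k}\le\gamma\le e^{-32k(\epsilon+\delta)}$, achieving $\gamma_x\le\gamma$ with a same-sample meta-algorithm takes
\[
\Theta\Bigl(\frac{d+\log(1/\delta)}{\epsilon}+\frac{\st\log(1/\gamma)}{k\epsilon}\Bigr).
\]
\item[(b)] For $k(\epsilon+\delta)\le1/32$ and $0\le\gamma\le1/2$, achieving $\gamma_x\le\gamma$ with an arbitrary learner takes $\Theta(n^*)$, where
\[
n^*=\frac{d+\log(1/\delta)}{\epsilon}+\frac{\st}{k\epsilon}.
\]
\item[(c)] Let $k(\epsilon+\delta)\le1/32$, and let $q_x$ be the single-run error of a consistent $(\epsilon,\delta)$-learner on $n_0$ examples. Achieving $\gamma_x\le q_x^k$ with an arbitrary learner takes $\Theta(\min\{kn_0,n^*\})$. If $\st=\infty$, it takes exactly $kn_0$.
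\end{enumerate}
\end{corollary}

\section{Discussion}
The minimax error is a product of two factors. The first, $(1-p)^n$, is the chance that the individual is absent from the data. The second describes what the hypotheses can do for an absent individual, and it depends on the class, up to constants, only through the star number. By Corollary~\ref{cor:sample}, coordination saves a factor of $\log(1/\gamma)$ in the star-number term of the sample size.

For individuals of negligible mass, sharing a dataset does little harm in the worst case. Theorem~\ref{thm:lower} with $k=1$ shows that a learner run on $k$ independent samples of size $n$ still has worst-case error at least $\max\{1/2,1-8\lambda\}^k$. Theorem~\ref{thm:main} attains this exponent, up to a constant, from a single sample. When $\st=\infty$ the exponent is only of order $k(\epsilon+\delta)$, so protecting everyone requires on the order of $1/(\epsilon+\delta)$ decision makers, however much data they have.

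\textbf{Future Work.} Our flipping learners are improper, and it is open which parameter replaces $\st$ for proper learners. We have also assumed noise-free labels, and we have not determined the minimax rate when the monoculture error is averaged over individuals. The panel systems of \citet{Jia26} may be relevant to the last question.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\subsection{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a star of size $M+1$, with points $x_1,\dots,x_{M+1}$ and center $f_0\in\cH$. Take $w\in(0,1]$ with $w<M$. We choose $M$ and $w$ at the end. Let $\cD_0$ give mass $w/M$ to each of $x_1,\dots,x_M$, and mass $1-w$ to $x_{M+1}$. Put
\[
\alpha=(1-w/M)^n,\qquad \omega_k=1-(1-k\delta)_+(1-k\epsilon/w)_+\le k(\delta+\epsilon/w).
\]

\emph{Finding a neglected point.} Run an $(\epsilon,\delta)$-learner that returns $k$ hypotheses on the instance $(\cD_0,f_0)$. Let $B_j$ be the event that some $h_i$ differs from $f_0$ at $x_j$. Since $f_0\in\cH$, all $k$ losses are at most $\epsilon$ with probability at least $(1-k\delta)_+$. In that case at most $k\epsilon M/w$ of the events $B_1,\dots,B_M$ occur. The expected fraction of these events that do not occur is therefore at least $1-\omega_k$. So some $j\in[M]$ has $\Pr[B_j]\le\omega_k$. Since $\Pr[x_j\notin S]=\alpha$,
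\begin{equation}\label{eq:neglect}
\Pr[B_j\mid x_j\notin S]\le\omega_k/\alpha .
\end{equation}

\emph{Changing the target.} Let $\cD'$ be $\cD_0$ conditioned on avoiding $x_j$. Let $\cD$ give mass $p$ to $x_j$ and distribute the remaining mass according to $\cD'$. Under $(\cD,f_j)$, the sample avoids $x_j$ with probability $(1-p)^n$. Given this event, it is a sample from $(\cD',f_0)$, because $f_j=f_0$ on the support of $\cD'$. This is also the conditional law of the sample in \eqref{eq:neglect}. When $B_j$ does not occur, every hypothesis differs from $f_j$ at $x_j$. Hence
\begin{equation}\label{eq:lbjoint}
\Gj(p)\ge(1-p)^n(1-\omega_k/\alpha)_+ .
\end{equation}

\emph{Independent reruns.} Apply the same argument with $k=1$ to the learner that is rerun. Under $(\cD,f_j)$ it gives $\E[P_{x_j}(S)\mid x_j\notin S]\ge1-\omega_1/\alpha$. On a sample that avoids $x_j$, the values of $P_{x_j}(S)$ for the targets $f_0$ and $f_j$ sum to one. So for one of these two targets the conditional mean is at least $\max\{1/2,1-\omega_1/\alpha\}$. By \eqref{eq:power} and Jensen's inequality, applied conditionally on $x_j\notin S$,
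\begin{equation}\label{eq:lbsame}
\Gs(p)\ge(1-p)^n\max\{\tfrac12,1-\omega_1/\alpha\}^k .
\end{equation}

\emph{Choosing the parameters.} If $\st<\infty$, take $M=\st-1\ge\st/2$ and $w=\min\{1,M/(2n)\}$. Bernoulli's inequality gives $\alpha\ge1/2$, and $1/w\le1+4n/\st$. Thus, for every $k$,
\[
\omega_k/\alpha\le2k(\delta+\epsilon+4\epsilon n/\st)\le8k\lambda .
\]
If $\st=\infty$, take $w=1$ and let $M\to\infty$, so that
\[
\omega_k/\alpha\to1-(1-k\delta)_+(1-k\epsilon)_+\le k\lambda .
\]
Substituting in \eqref{eq:lbjoint} and \eqref{eq:lbsame} proves all four bounds.
\end{proof}

\subsection{Proofs from Section~\ref{sec:rep}}

\begin{proof}[Proof of Lemma~\ref{lem:laws}]
(a) For any two samples,
\[
|P_x(S)-P_x(S')|\le\Pr_r[\cA(S;r)(x)\ne\cA(S';r)(x)].
\]
Take expectations over $S$ and $S'$.

(b) Write the law of $P$ as the uniform distribution on a list $v_1,\dots,v_T$, with repetitions allowed, and let $q=\E P$. Take $\cX=[0,1]$ and $\cH=\{g_0,g_1\}$, where $g_0\equiv0$ and $g_1$ is the indicator of the point $0$. Let $n\ge T$.

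Define $W(S)=v_i$ if the $i$th sample point is the unique smallest among the first $T$ sample points. If there is no unique smallest point, define $W(S)=q$. Let $\hat\mu(S)$ be the number of examples equal to $(0,1)$, minus the number equal to $(0,0)$, divided by $n$. Let $\Phi(S)$ be the point of $[0,1]$ nearest to $W(S)+2\hat\mu(S)/\epsilon$. We round with a random threshold, as is usual for replicable algorithms \citep{ILPS22}. The learner draws $r$ uniformly from $[0,1)$, and returns $g_1$ if $r<\Phi(S)$ and $g_0$ otherwise.

\emph{Replicability.} Fix any distribution on labeled examples. By symmetry, the law of $W$ is a mixture of the law of $P$, with some weight $\pi$, and the point mass at $q$. Jensen's inequality gives $\E|P-q|\le G(P)$. Therefore
\[
G(W)=\pi^2G(P)+2\pi(1-\pi)\E|P-q|\le G(P).
\]
Also $\mathrm{Var}(\hat\mu)\le1/n$, so $G(\hat\mu)\le\sqrt{2/n}$. Two runs with a common seed differ with probability
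\[
G(\Phi)\le G(P)+(2/\epsilon)\sqrt{2/n},
\]
which is less than $\rho$ for large $n$.

\emph{Accuracy.} The mean $\mu$ of $\hat\mu$ is the loss of $g_0$ minus the loss of $g_1$. If $|\mu|\le\epsilon$, both hypotheses are acceptable. Otherwise, by Chebyshev's inequality, with probability at least $1-4/(n\epsilon^2)$ the estimate $\hat\mu$ has the sign of $\mu$ and $|\hat\mu|\ge\epsilon/2$. Then $\Phi=\1[\mu>0]$, and the better hypothesis is returned. So $n\ge4/(\delta\epsilon^2)$ suffices.

\emph{The instance.} Let $\cD$ be uniform on $[0,1]$, let $f^*=g_0$, and let $x=0$. Almost surely $\hat\mu=0$ and there are no ties. Hence $P_x(S)=W(S)$ has the law of $P$.
\end{proof}

The individual in this example has mass zero. Giving it a small mass $p>0$ changes the law of $P_x(S)$ by at most $np$ in total variation.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $I=\1[P\ge q+\tau]$ and $I'=\1[P'\ge q+\tau]$. Since $|I-I'|\le1$,
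\[
\rho\ge\E[(P-P')(I-I')]=2\,\E[(P-q)I]\ge2\tau\Pr[P\ge q+\tau].
\]
The other bound is Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $P^*$ equal $1$ with probability $a$, and $b$ otherwise. It has mean $q$ and variance $(1-q)^2a/(1-a)$.

\emph{The variance.} We claim that $\mathrm{Var}(P)\le\mathrm{Var}(P^*)$. If $a=q$, the claim reads $\mathrm{Var}(P)\le q(1-q)$, which follows from $P^2\le P$. Otherwise $a=\rho/(2(1-q))$. Put $Y=(P-q)/(1-q)$ and $v=\E[Y^2]$, and let $Y'$ be an independent copy of $Y$. Then $\E Y=0$ and $\E|Y-Y'|\le2a$. Since $q\le1/2$, we have $|Y|\le1$. The identity
\[
(1-YY')^2-(Y-Y')^2=(1-Y^2)(1-Y'^2)
\]
therefore gives $|Y-Y'|\le1-YY'$. Expanding, and using independence and $\E Y=0$,
\[
\E|Y-Y'|^3\le\E[(Y-Y')^2(1-YY')]=2v+2v^2 .
\]
By the Cauchy--Schwarz inequality,
\[
4v^2=\bigl(\E[(Y-Y')^2]\bigr)^2\le\E|Y-Y'|\cdot\E|Y-Y'|^3\le4av(1+v).
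\]
Hence $v\le a/(1-a)$, which is the claim.

\emph{Higher moments.} Note that $0\le b\le1/2$. Let $Q$ be the polynomial of degree at most two with $Q(b)=\psi(b)$, $Q'(b)=\psi'(b)$ and $Q(1)=\psi(1)$. For each $t\in[0,1]$, the remainder formula for Hermite interpolation gives a $\zeta\in[0,1]$ with
\[
\psi(t)-Q(t)=\tfrac16\psi'''(\zeta)(t-b)^2(t-1)\le0 .
\]
The coefficient of $t^2$ in $Q$ is $(\psi(1)-\psi(b)-\psi'(b)(1-b))/(1-b)^2$. It is nonnegative because $\psi$ is convex on $[0,1]$. Since $P$ and $P^*$ have the same mean, the variance bound yields
\[
\E[\psi(P)]\le\E[Q(P)]\le\E[Q(P^*)]=a\psi(1)+(1-a)\psi(b).\qedhere
\]
\end{proof}

\subsection{Proofs from Section~\ref{sec:flip}}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Condition on $S_1$, which fixes $\iota$. Let $F$ be the distribution function of $\iota(X)$ for $X\sim\cD$, and let $F^{-1}(u)=\inf\{y:F(y)\ge u\}$. Since $\iota$ is injective, we may generate $S_2$ by taking its $\iota$-values to be $F^{-1}(U_1),\dots,F^{-1}(U_m)$, where the $U_i$ are independent and uniform on $(0,1)$. Write $U_{(j)}$ for their order statistics, with $U_{(0)}=0$ and $U_{(m+1)}=1$. Let $V_j=U_{(j+1)}-U_{(j)}$.

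We have $y_j=F^{-1}(U_{(j)})$ for $j\in[m]$, and so $F(y_j-)\le U_{(j)}\le F(y_j)$. Therefore, whether or not $\cD$ has atoms,
\[
\cD(C_j)\le\bigl(F(y_{j+1}-)-F(y_j)\bigr)_+\le V_j\qquad(0\le j\le m).
\]
If $j>K$, then $y_j\ge2$. Since $\iota\le1$ on $\Delta(S)\subseteq\Delta(S_1)$, the cell $C_j$ is then empty. On the event $K<J$ we thus have
\[
Z\le Z':=\sum_{j=0}^{J-1}\xi_jV_j .
\]

Let $N=\sum_{j<J}\xi_j$. The vector $(V_0,\dots,V_m)$ is uniform on the simplex, hence exchangeable. So, given the $\xi_j$, the sum $Z'$ has the law of $U_{(N)}$. Fix $z\in(0,1)$, and let $R\sim\Bin(m,z)$ be independent of the $\xi_j$. By Markov's inequality,
\[
\Pr[Z'>z]=\Pr[R<N]\le\E[(1+\eta)^N]\,\E[(1+\eta)^{-R}]\le\exp\Bigl(\eta\theta J-\frac{\eta mz}{1+\eta}\Bigr).
\]
When $z$ is the threshold in the statement, the right side equals $\beta$. If that threshold is at least one, there is nothing to prove, since $Z\le1$.
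\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
Fix one returned hypothesis $h$. For either learner, outside an event of probability $\kappa$, the cells that $h$ flips are among those selected by independent Bernoulli$(\theta)$ variables $\xi_j$. For the hypothesis $h_i$ of the joint learner, the event is $I=i$ and the variables are $\xi_j=\1[O_j=i]$. Since $h$ is correct outside $\Delta(S)$,
\begin{equation}\label{eq:loss}
\Pr[\cL(h)>\cL(g)+Z]\le\kappa .
\end{equation}

(a) We have $\lambda\le2002\max\{\delta/2,\ \epsilon(1+n/\st)/2000\}$. So one of the two choices satisfies
\[
\kappa\le\delta/2\qquad\text{and}\qquad\theta\le\min\{1/2,\ \epsilon(1+n/\st)/2000\}.
\]
Put $\beta=\delta/12$ and $\ell=\ln(3/\beta)=\ln(36/\delta)$. Let $J=\min\{m+1,\lceil61\st+48\ell\rceil\}$, which is $m+1$ if $\st=\infty$.

We first show that $\Pr[K\ge J]\le2\beta$. This is trivial if $J=m+1$. Otherwise, apply Fact~\ref{fact:dis} to $S_1$ and use $m\le2\lfloor n/2\rfloor$. With probability at least $1-\beta$, the mass $\mu=\cD(\Delta(S_1))$ satisfies $m\mu\le42\st+32\ell$. Given such an $S_1$, we have $K\sim\Bin(m,\mu)$, and
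\[
\Pr[K\ge J\mid S_1]\le2^{-J}e^{m\mu}\le e^{-\ell}\le\beta,
\]
because $61\ln2>42$ and $48\ln2>33$.

Next, $J\le61(\st+\ell)$, $J\le2m$ and $m\ge n/2$, so
\[
J/m\le122\min\{1,\st/n\}+122\ell/n .
\]
By Lemma~\ref{lem:cells} with $\eta=1$, with probability at least $1-3\beta$,
\[
Z\le\frac{2(\theta J+\ell)}{m}\le244\,\theta\min\{1,\st/n\}+\frac{126\,\ell}{n}\le\frac\epsilon4+\frac\epsilon4 .
\]
Here we used $\theta\le1/2$, then $(1+n/\st)\min\{1,\st/n\}\le2$ and $n\ge504\ell/\epsilon$. The excess loss of $g$ is at most $\epsilon/2$ with probability at least $1-\delta/4$. By \eqref{eq:loss} and a union bound, the excess loss of $h$ exceeds $\epsilon$ with probability at most $\kappa+3\beta+\delta/4\le\delta$.

(b) Choose $\eta>0$ with $\sigma:=\epsilon-(1+\eta)\theta>0$, and put $\beta=(\delta-\kappa)/2$. Apply Lemma~\ref{lem:cells} with $J=m+1$, so that $K<J$ always holds. Its threshold does not depend on the instance, and tends to $(1+\eta)\theta$ as $n\to\infty$. Hence $\Pr[Z>\epsilon-\sigma/2]\le\beta$ for all large $n$. For large $n$ there is also a $(\sigma/2,\beta)$-learner $\cB$, since $d$ is finite. Now \eqref{eq:loss} and a union bound finish the proof.
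\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
By \eqref{eq:power} and \eqref{eq:single}, $\gamma_x\le\E[\psi(P^\cB_x(S))]$, where $\psi(t)=(\varphi+(1-2\varphi)t)^k$. This polynomial has nonnegative coefficients. Lemmas~\ref{lem:laws}(a) and~\ref{lem:moment} give
\[
\gamma_x\le a(1-\varphi)^k+(1-a)\bigl(\varphi+(1-2\varphi)b\bigr)^k .
\]
It remains to use $a\le\rho$ and $b\le q_x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Every learner under consideration needs $n\ge n_\cH(\epsilon,\delta)=\Omega((d+\log(1/\delta))/\epsilon)$. The condition on $n$ in Theorem~\ref{thm:main} is of the same order.

(a) By Theorem~\ref{thm:main}(a), the error is at most $\max\{2^{-k},e^{-ck\epsilon n/\st}\}$. This is at most $\gamma$ once $n\ge\st\ln(1/\gamma)/(ck\epsilon)$. Conversely, $\max\{1/2,1-8\lambda\}\ge e^{-16\lambda}$, so Theorem~\ref{thm:lower} with $p=0$ requires $16k\lambda\ge\ln(1/\gamma)$. By assumption, $16k(\epsilon+\delta)\le\frac12\ln(1/\gamma)$. Hence $32k\epsilon n/\st\ge\ln(1/\gamma)$.

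(b) The joint learner of Theorem~\ref{thm:main}(b) has error zero once $n\ge\st/(ck\epsilon)$. Conversely, Theorem~\ref{thm:lower} requires $k\lambda\ge1/16$, and therefore $k\epsilon n/\st\ge1/32$.

(c) The partitioning baseline meets the requirement with $kn_0$ examples. Part (b) with $\gamma=0$ meets it with $O(n^*)$ examples. Conversely, suppose that $n$ examples suffice. Consistency gives $q_x\le(1-p)^{n_0}$ at every individual of mass $p$. By Theorem~\ref{thm:lower},
\[
(1-p)^n(1-8k\lambda)_+\le(1-p)^{kn_0}\qquad\text{for all }p\in[0,1).
\]
If $8k\lambda<1$, letting $p\to1$ forces $n\ge kn_0$. This case always applies when $\st=\infty$. Otherwise $k\epsilon n/\st\ge3/32$, which together with $n\ge n_\cH(\epsilon,\delta)$ gives $n=\Omega(n^*)$.
\end{proof}

\end{document}
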